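# Discrete Denoising for an Unknown Channel with a Constant Number of Clean Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract**

A denoiser that knows neither the source nor the channel cannot in general come within any constant factor of the Bayes loss, because different source-channel pairs may produce the same noisy process. We show that a constant number of clean symbols removes this obstacle, provided the denoiser chooses their positions after seeing the noisy data. Performance is measured by expected Hamming loss in the limit of long data. For an alphabet of size $M$ and $0<\epsilon\le1$, we prove that $\Theta(M^2/\epsilon^2)$ such queries are necessary and sufficient to come within a factor $1+\epsilon$ of the Bayes loss, simultaneously for all stationary sources and all invertible memoryless channels. This number does not depend on how small the Bayes loss is or how nearly singular the channel is, and the scheme runs in linear time. For the binary symmetric channel we find the optimal factor exactly: with $s\ge1$ queries it is the Cover–Hart constant of the $s$-nearest-neighbor rule, so one clean bit gives a factor of 2. We also determine the optimal factor for this channel without queries, on ergodic sources for which denoising helps at all. It equals $(5+4\sqrt2)/7\approx1.522$. In contrast, for a one-parameter family of Markov noises no bounded number of queries gives a finite factor.

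## I. INTRODUCTION

The Discrete Universal Denoiser (DUDE) of [1] attains the Bayes loss of every stationary source corrupted by a known invertible discrete memoryless channel (DMC). Gemelos, Sigurjónsson and Weissman [2], [3] asked what can be done when the channel is also unknown. They observed that the noisy process no longer determines the source-channel pair, so that the Bayes loss is out of reach. They therefore adopted a minimax criterion over all pairs consistent with the noisy process.

A minimax guarantee does not bound the loss in terms of the Bayes loss of the pair that actually produced the data. Two practical alternatives appear in [2], [3], both without such a bound. One is to try many channels and let a human observer pick the best reconstruction. The other is to run the DUDE with an estimate of the largest noise level consistent with the data, which works well in many of the experiments of [3]. This paper determines how much outside information is needed to compete with the true Bayes loss and, for the binary symmetric channel (BSC), what can be done with none.

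We measure outside information in clean symbols. After seeing the noisy sequence, the denoiser may ask for the clean value at $s$ positions, as when a few pixels are labeled by hand or a few bases are sequenced again by a reliable method. We require a loss within a *factor* of the Bayes loss, since an additive guarantee says little when errors are rare. Estimating the channel from pilots would take a number of symbols that grows as the noise becomes rarer. Our main result is that a number depending only on the alphabet size and the desired factor is enough.

Section II fixes notation. In Section III we define the criterion and construct a scheme for an arbitrary unknown invertible DMC. Whatever the channel, the posterior of a clean symbol lies in a linear space of dimension at most $M^2$ that can be computed from the noisy data. Fitting the posterior in this space gives a multiplicative guarantee without ever estimating or inverting the channel. Section IV gives the algorithm and its complexity. In Section V we show that its number of queries is optimal up to an absolute constant, and that fewer than $M(M-1)$ queries give no finite factor.

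Section VI treats the symmetric channels studied in [3]. A query at the most suspicious position can be converted into an approximate posterior sample at any other position, with the approximation always erring toward the Bayes decision. This gives the exact optimal factor for the BSC for every $s\ge1$, and for every alphabet when $s=1$. Section VII considers the BSC without queries, for ergodic sources whose Bayes loss is smaller than the crossover probability. We find the optimal factor, and show that the DUDE tuned to the largest consistent noise level is within a factor 3. Section VIII shows that the main result fails for noise with memory, and Section IX concludes.

Other work on unknown channels attains the Bayes loss under an identifiability condition [4], or uses several noisy copies of the signal [5]. We assume neither. For Gaussian noise and squared error, [6] relates the loss of a denoiser that does not know the variance to the Bayes loss; this is the closest analogue of Section VII that we know. The constants of Section VI come from nearest-neighbor classification [7], [8]. Castelli and Cover [9] studied the value of a few labels when unlabeled data identify a mixture up to the names of its components, and trusted labels are used to estimate a noise matrix in [10]. For general classes of classifiers, the number of labels needed in active learning grows as the target error shrinks [11]. We avoid this by using sampling methods from active linear regression [12], [13], [14]. In particular, Lemma 2 is due to Dolbeault and Chkifa [14], and its proof is included for completeness.

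## II. DEFINITIONS AND NOTATION

The clean signal, the noisy signal and the reconstruction take values in an alphabet $\mathcal A$ of size $M\ge2$. A DMC is a stochastic matrix $\Pi$, where $\Pi(a,z)$ is the probability of output $z$ on input $a$. Let $\mathcal C_M$ be the set of invertible DMCs. Let $\mathcal S_M$ be the set of symmetric channels, in which every off-diagonal entry equals some $\beta\in[0,1/M)$. Thus $\mathcal S_2$ consists of the BSCs with crossover probability below $1/2$.

For a stationary source $\mathbf X$ with channel output $\mathbf Z$, the Bayes loss is

$$\mathbb D=E\Big[1-\max_a P(X_0=a\mid\mathbf Z)\Big].$$

A *denoiser with $s$ queries* observes $Z^n$, selects at most $s$ positions, learns the clean symbols there, and outputs $\hat X^n$. It may be randomized, and each position may depend on earlier answers. Its loss $L_n$ is the fraction of positions with $\hat X_i\ne X_i$. Expectations include the randomization.

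Fix $k$ with $2k<n$, and read indices modulo $n$. The *context* of position $i$ is $c_i=(Z_{i-k}^{i-1},Z_{i+1}^{i+k})$. The *cell* $\omega=(c,z)$ is the set of positions with $c_i=c$ and $Z_i=z$. Let $N(c,z)$ be its size and let $N(c)=\sum_zN(c,z)$. Let $N(c,z,a)$ count the positions of the cell whose clean symbol is $a$. For nonempty cells put

$$\mu(c,z)=\frac{N(c,z)}n,\qquad \psi(c,z)[a]=\frac{N(c,z,a)}{N(c,z)}.$$

The denoiser knows $\mu$ but not $\psi$. A query at a uniformly chosen position of $\omega$ returns a sample from $\psi(\omega)$. For a vector-valued function $h$ on cells we write $\|h\|^2=\sum_\omega\mu(\omega)|h(\omega)|^2$, where $|\cdot|$ is the Euclidean norm.

The best sliding window denoiser of order $k$, chosen with knowledge of the clean sequence, has loss

$$D_k=\sum_\omega\mu(\omega)\Big(1-\max_a\psi(\omega)[a]\Big).$$

In asymptotic statements we take $k=k_n=\lfloor\frac1{10}\log_Mn\rfloor$. For every stationary source,

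$$\limsup_nE D_{k_n}\le\mathbb D,\qquad\text{and}\qquad\limsup_nD_{k_n}\le\mathbb D\ \text{ a.s. if the source is ergodic.}\tag{1}$$

Indeed, for fixed $l$ and large $n$, $D_{k_n}$ is at most the empirical loss of the Bayes rule based on $Z_{i-l}^{i+l}$. By martingale convergence, the error probability of that rule tends to $\mathbb D$ as $l\to\infty$.

## III. THE COMPETITIVE CRITERION

For a set $\mathcal U$ of channels, let $\mathcal R(s,\mathcal U)$ be the infimum of the numbers $C$ for which some sequence of denoisers with $s$ queries satisfies

$$\limsup_{n\to\infty}EL_n\le C\,\mathbb D\tag{2}$$

for every stationary source and every channel in $\mathcal U$. If there is no such $C$, put $\mathcal R(s,\mathcal U)=\infty$. All our lower bounds use ergodic sources.

*Example 1:* As noted in [2], a Bernoulli$(1/4)$ process $\mathbf Z$ may be a noiseless observation, or the all-zero signal seen through a BSC$(1/4)$. In both cases $\mathbb D=0$, yet the two losses of any one reconstruction add up to at least the fraction of ones in $Z^n$. Hence $\mathcal R(0,\mathcal S_2)=\infty$. Pilots at $s$ positions fixed in advance do not give a finite factor either, since with probability $(3/4)^s$ they all fall on zeros of $\mathbf Z$. A single query at a position with $Z_i=1$ separates the two cases.

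*Theorem 1:* Let $M\ge2$.

(a) $\mathcal R(s,\mathcal C_M)$ is infinite for $s<M(M-1)$ and finite for $s\ge M^2$.

(b) For $s\ge M(M-1)$, we have $\mathcal R(s,\mathcal C_M)\ge1+M/(7\sqrt s)$.

(c) For $s\ge4M^2$, we have $\mathcal R(s,\mathcal C_M)\le(1+12M/\sqrt s)^2$.

The upper bounds are proved in this section and the lower bounds in Section V.

### A. Construction of a Universal Scheme

Put $\lambda=\sqrt{(2k+1)n/M^{2k-1}}$. For $b,z\in\mathcal A$ define a function on the nonempty cells by

$$F_{b,z}(c,z')=\mathbb 1\{z'=z\}\,\frac{N(c,b)}{N(c,z)+\lambda}.\tag{3}$$

Let $\mathcal V$ be the span of these $M^2$ functions. It depends only on $Z^n$. The following lemma, which rests on the counting identity behind the DUDE [1], shows that $\mathcal V$ nearly contains the coordinates of $\psi$ for every invertible channel. Write

$$B=1+\max_{a,b}|\Pi^{-1}(b,a)|,\qquad\varepsilon_{n,k}=\sqrt{(2k+1)M^{2k+3}/n}.$$

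*Lemma 1:* Fix a clean sequence $x^n$ and $\Pi\in\mathcal C_M$. Define $\Xi$ by

$$N(c,z,a)=\sum_bN(c,b)\,\Pi^{-1}(b,a)\,\Pi(a,z)+\Xi(c,z)[a].\tag{4}$$

Then

$$E\sum_{c,z}|\Xi(c,z)|^2\le M^2B^2(2k+1)n.\tag{5}$$

Moreover, the function $\phi$ with coordinates $\phi[a]=\sum_{b,z}\Pi^{-1}(b,a)\Pi(a,z)F_{b,z}\in\mathcal V$ satisfies $E\|\psi-\phi\|^2\le B^2\varepsilon_{n,k}$.

**Proof:** Fix $a,z$ and let $\xi_i=\mathbb 1\{x_i=a,Z_i=z\}-\Pi^{-1}(Z_i,a)\Pi(a,z)$. Then $E\xi_i=0$, $|\xi_i|\le B$, and

$$\sum_c\Xi(c,z)[a]^2=\sum_{i,j}\mathbb 1\{c_i=c_j\}\,\xi_i\xi_j.$$

If the cyclic distance between $i$ and $j$ exceeds $k$, then $\xi_i$ is independent of $(c_i,c_j,\xi_j)$ and the term has mean zero. There are $(2k+1)n$ other terms. Summing over $a,z$ gives (5).

On a cell of size $N$, (4) gives $\psi-\phi=(\lambda\psi+\Xi)/(N+\lambda)$. Since $|\psi|\le1$ and $(N+\lambda)^2\ge4N\lambda$, we have $N|\psi-\phi|^2\le(\lambda^2+|\Xi|^2)/(2\lambda)$. There are at most $M^{2k+1}$ cells, so

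$$E\|\psi-\phi\|^2\le\frac{\lambda M^{2k+1}}{2n}+\frac{M^2B^2(2k+1)}{2\lambda}=\frac{1+B^2}2\,\varepsilon_{n,k}.\qquad\square$$

We next choose the cells to query. The procedure is Algorithm 4.1 of [14], a randomized form of the barrier method of [12].

*Lemma 2 ([14]):* Let $\Omega$ be a finite set with positive weights $\mu$, and let $\mathcal V$ be a nonzero space of real functions on $\Omega$ of dimension at most $d$. Let $(q,K)$ be either $(4d,4)$ or $(d,4d^2)$. One can draw $\omega_1,\dots,\omega_q\in\Omega$ and weights $w_1,\dots,w_q>0$ so that

$$\sum_jw_jh(\omega_j)^2\ge\|h\|^2\quad\text{for all }h\in\mathcal V,\text{ with probability one,}\tag{6}$$

$$E\sum_jw_jg(\omega_j)\le K\sum_\omega\mu(\omega)g(\omega)\quad\text{for every }g:\Omega\to[0,\infty).\tag{7}$$

**Proof:** Let $d_0=\dim\mathcal V$. Let $v(\omega)\in\mathbb R^{d_0}$ list the values of an orthonormal basis, so that $\sum_\omega\mu(\omega)v(\omega)v(\omega)^T=I$. Fix $\eta\in(0,1)$. We build $A_j=\sum_{i\le j}w_iv(\omega_i)v(\omega_i)^T$ so that $H=(A_j-(j\eta-d_0)I)^{-1}$ is positive definite with trace one. This holds for $j=0$.

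Since $H^{-1}\succeq I$, the matrix $H'=(H^{-1}-\eta I)^{-1}$ is positive definite. It commutes with $H$, and $H'=H+\eta HH'$. Put $S=\operatorname{tr}(HH')$. Then $\operatorname{tr}H'=1+\eta S$, and the Cauchy–Schwarz inequality gives

$$\operatorname{tr}H'^2=S+\eta\operatorname{tr}(HH'^2)\ge S+\eta S^2.$$

Hence $W=H'^2/(\eta S)-H'$ has trace at least $(1-\eta)/\eta$.

Draw $\omega_{j+1}$ with probability proportional to $\mu(\omega)\max\{v(\omega)^TWv(\omega),0\}$. With $v=v(\omega_{j+1})$, set $w_{j+1}=1/(v^TWv)$. The normalizing constant is at least $\operatorname{tr}W$, so the conditional mean of $w_{j+1}g(\omega_{j+1})$ is at most $\frac{\eta}{1-\eta}\sum\mu g$. By the Sherman–Morrison formula, the next matrix $H$ has trace

$$\operatorname{tr}H'-\frac{v^TH'^2v}{v^TWv+v^TH'v}=1+\eta S-\eta S=1.$$

After $q$ steps, $H^{-1}\succeq I$ gives $A_q\succeq(q\eta-d+1)I$. Dividing all weights by $q\eta-d+1$ yields (6), and yields (7) with constant $q\eta/[(1-\eta)(q\eta-d+1)]$. Take $\eta=1/2$ when $q=4d$, and $\eta=1-1/(2d)$ when $q=d$. □

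Suppose now that each $\omega\in\Omega$ carries an unknown distribution $\psi(\omega)$ on a finite set of labels. Take $r$ independent samples from each $\psi(\omega_j)$, and let $\bar y_j$ be their empirical distribution. Among vector-valued functions $h$ with coordinates in $\mathcal V$, define

$$\hat\phi=\arg\min_h\sum_jw_j|\bar y_j-h(\omega_j)|^2,\qquad\hat a(\omega)=\arg\max_a\hat\phi(\omega)[a].\tag{8}$$

Our denoiser applies (8) to the nonempty cells and the space spanned by (3), with $d=M^2$. It outputs $\hat a(\omega)$ at every position of $\omega$.

### B. Performance Guarantee

The guarantee is multiplicative because the variance of an answer is at most twice the optimal loss in its cell.

*Lemma 3:* In the setting of (8), let $\ell=\sum_\omega\mu(\omega)(1-\psi(\omega)[\hat a(\omega)])$ and $\ell^*=\sum_\omega\mu(\omega)(1-\max_a\psi(\omega)[a])$. For every $\phi$ with coordinates in $\mathcal V$,

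$$\sqrt{E\ell}\le\Big(1+2\sqrt{K/r}\Big)\sqrt{\ell^*}+\sqrt2\,(1+\sqrt K)\,\|\psi-\phi\|.$$

**Proof:** The fit in (8) is an orthogonal projection for the weighted sample norm, and it fixes $\phi$. Together with (6), this gives

$$\|\hat\phi-\phi\|^2\le\sum_jw_j|\hat\phi(\omega_j)-\phi(\omega_j)|^2\le\sum_jw_j|\bar y_j-\phi(\omega_j)|^2.$$

Put $\ell_\omega=1-\max_a\psi(\omega)[a]$. Given the points and weights, $\bar y_j$ has mean $\psi(\omega_j)$ and total variance $(1-|\psi(\omega_j)|^2)/r\le2\ell_{\omega_j}/r$. By (7),

$$E\|\hat\phi-\phi\|^2\le K\big(2\ell^*/r+\|\psi-\phi\|^2\big).\tag{9}$$

Fix $\omega$, let $a^*$ maximize $\psi(\omega)$, and let $e=\psi(\omega)[a^*]-\psi(\omega)[\hat a]$. Since $\hat a$ maximizes $\hat\phi(\omega)$, we have $e\le\sqrt2\,|\hat\phi(\omega)-\psi(\omega)|$. If $\hat a\ne a^*$, then $\psi(\omega)[\hat a]\le\ell_\omega$, so $1\le e+2\ell_\omega$. Thus $e\le e^2+2\ell_\omega e$ in all cases, and the loss at $\omega$ satisfies

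$$\ell_\omega+e\le(\sqrt{\ell_\omega}+e)^2\le\Big(\sqrt{\ell_\omega}+\sqrt2\,|\hat\phi(\omega)-\psi(\omega)|\Big)^2.$$

Minkowski's inequality now gives

$$\sqrt{E\ell}\le\sqrt{\ell^*}+\sqrt2\,\big(E\|\hat\phi-\phi\|^2\big)^{1/2}+\sqrt2\,\|\psi-\phi\|,$$

and (9) completes the proof. □

*Theorem 2 (individual sequences):* Let $r\ge1$ be an integer. With $4M^2r$ queries, the scheme satisfies

$$\sqrt{EL_n}\le\Big(1+\frac4{\sqrt r}\Big)\sqrt{ED_k}+5B\sqrt{\varepsilon_{n,k}}\tag{10}$$

for every $n>2k$, every $\Pi\in\mathcal C_M$ and every clean sequence, deterministic or random. With $M^2$ queries, (10) holds with $1+4M^2$ in place of $1+4/\sqrt r$ and $4M^2$ in place of $5$.

**Proof:** Given the clean and noisy sequences, apply Lemma 3 with $\ell=L_n$, $\ell^*=D_k$ and the function $\phi$ of Lemma 1. Then average, using Minkowski's inequality and Lemma 1. The first claim uses $(q,K)=(4M^2,4)$. The second uses $(q,K)=(M^2,4M^4)$ and $r=1$. □

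Since $\varepsilon_{n,k_n}\to0$, Theorem 2 and (1) give the finiteness in Theorem 1(a). They also give Theorem 1(c), on taking $r=\lfloor s/(4M^2)\rfloor\ge s/(8M^2)$. The conditioning of the channel enters (10) only through $B$. It affects the length of data required, but not the number of queries.

## IV. ALGORITHM

The scheme of Section III is as follows.

1. Fix $k$ and $r$, and compute the counts $N(c,z)$.
2. Form the functions (3) and an orthonormal basis of their span.
3. Draw $4M^2$ cells and their weights as in Lemma 2.
4. In each drawn cell, query $r$ independent uniform positions.
5. Solve the least-squares problem (8).
6. At each position $i$, output $\hat a(c_i,Z_i)$.

For fixed $M$ and $r$, steps 1, 4 and 6 take $O(n)$ arithmetic operations, and the remaining steps take $O(M^{2k})$. With $k=k_n$ the total is $O(n)$, as for the DUDE.

All queries are made in one round, and $s$ queries have at most $M^s$ possible answers. Running steps 5 and 6 on each possible answer produces, from the noisy data alone, a list of at most $M^s$ reconstructions whose best member satisfies (10). Thus the human observer of [2] needs to inspect only a bounded number of candidates, whatever the source and the invertible channel.

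## V. LOWER BOUNDS

We reduce a prediction game to denoising. Let $J=M(M-1)$, and index $J$ coins by the pairs $(y,z)$ of distinct letters. Fix $t\in(0,1/2)$ and a nonempty set $\Sigma\subseteq\{t,1-t\}^J$. The vector $\sigma$ of probabilities of heads is uniform on $\Sigma$. A player makes at most $s$ tosses, choosing the coins adaptively, and then predicts a fresh toss of every coin. Let $G_s(\Sigma)$ be the least expected number of wrong predictions. A player who knew $\sigma$ would achieve $Jt$.

Let $Q_\sigma$ be the matrix with off-diagonal entries $\sigma_{yz}$ and zero row sums, and put $\Pi_\sigma=I+\tau Q_\sigma$.

*Lemma 4:* If $\Pi_\sigma\in\mathcal U$ for all $\sigma\in\Sigma$ and all small $\tau>0$, then $\mathcal R(s,\mathcal U)\ge G_s(\Sigma)/(Jt)$.

**Proof:** Implied constants may depend on $M,s,t$. Let $\Pi_{\mathbf 1}$ be the channel with all off-diagonal entries $\tau$. The matrix

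$$\Phi_\sigma=\Pi_{\mathbf 1}\Pi_\sigma^{-1}=I+\tau Q_{\mathbf 1-\sigma}+O(\tau^2)$$

has unit row sums, and its entries are positive for small $\tau$. Identify $\mathcal A$ with the integers modulo $M$, and let $Y_i=i+U$ with $U$ uniform. Let $\mathbf X$ be the output of $\Phi_\sigma$ on input $\mathbf Y$. This source is stationary and ergodic. Pass it through $\Pi_\sigma$.

Then $\mathbf Z$ is the output of $\Pi_{\mathbf 1}$ on input $\mathbf Y$, so the law of $(\mathbf Y,\mathbf Z)$ does not depend on $\sigma$. By the law of large numbers, $\mathbf Z$ determines $U$ almost surely. Given $(\mathbf Y,\mathbf Z)$, the clean symbols are independent, with

$$P(X_i=a\mid Y_i=y,Z_i=z)=\frac{\Phi_\sigma(y,a)\Pi_\sigma(a,z)}{\Pi_{\mathbf 1}(y,z)}.$$

Call $(Y_i,Z_i)$ the type of position $i$. Each type $(y,z)$ with $y\ne z$ has probability $\tau/M$. At such a position, $X_i=y$ with probability $\sigma_{yz}+O(\tau)$, and $X_i=z$ with probability $1-\sigma_{yz}+O(\tau)$. At a position of type $(z,z)$, we have $X_i=z$ with probability $1-O(\tau^2)$. Hence

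$$\mathbb D=\frac\tau M\big(Jt+O(\tau)\big).\tag{11}$$

Fix a denoiser and condition on $(\mathbf Y,\mathbf Z)$. Scoring its output against a conditionally independent copy of $X^n$ changes its expected loss by at most $s/n$, since only queried positions are affected.

A player can simulate the denoiser. A new query of type $(y,z)$ with $y\ne z$ is answered by tossing coin $(y,z)$ and returning $y$ on heads and $z$ on tails. A query of type $(z,z)$ is answered by $z$. The simulated transcript is within $O(\tau)$ of the true one in total variation. The player then predicts heads for coin $(y,z)$ if the reconstruction at a uniformly chosen position of that type is $y$.

It follows that the error rates of the denoiser on the $J$ off-diagonal types, averaged over $\sigma$, sum to at least $G_s(\Sigma)-O(\tau)$. The frequency of each such type tends to $\tau/M$. Therefore the average of $EL_n$ over $\sigma$ has lower limit at least $\frac\tau M(G_s(\Sigma)-O(\tau))$. Compare with (11) and let $\tau\to0$. □

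**Proof of the lower bounds in Theorem 1:** Take $\Sigma=\{t,1-t\}^J$. If $s<J$, some coin is never tossed. Given the transcript its bias is still uniform, so it is mispredicted with probability $1/2$. Thus $\mathcal R(s,\mathcal C_M)\ge1/(2Jt)$ for every $t$, and the ratio is infinite.

For $s\ge J$ we use Assouad's argument. Put $\gamma=\sqrt{J/(6s)}$ and $t=(1-\gamma)/2$. The relative entropy between the two biases is $\gamma\ln\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. Let $n_j$ be the number of tosses of coin $j$. By the chain rule and Pinsker's inequality, reversing the bias of coin $j$ changes the law of the transcript by at most $\sqrt{3\gamma^2E_\sigma n_j/2}$ in total variation. By concavity, the average of this quantity over $j$ and $\sigma$ is at most $\sqrt{3\gamma^2s/(2J)}=1/2$.

The player therefore predicts the less likely side with average probability at least $1/4$, and each such prediction costs an extra $\gamma$. Hence $G_s(\Sigma)\ge J(t+\gamma/4)$. Since $J\ge M^2/2$,

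$$\mathcal R(s,\mathcal C_M)\ge1+\frac\gamma2\ge1+\frac M{7\sqrt s}.\qquad\square$$

## VI. SYMMETRIC CHANNELS

Let $h_s(t)$ be the probability that the majority of $s$ independent Bernoulli$(t)$ bits is 1, with ties broken by a fair coin. Define

$$g_s(t)=t+(1-2t)h_s(t),\qquad\kappa_s=\sup_{0<t<1/2}\frac{g_s(t)}t.$$

Here $g_s(t)=g_s(1-t)$ is the probability that the majority mispredicts a fresh bit. So $\kappa_s$ is the worst-case ratio of the asymptotic $s$-nearest-neighbor risk to the Bayes risk [7], [8]. For example, $\kappa_1=\kappa_2=2$, $\kappa_3\approx1.316$ and $\kappa_5\approx1.218$. The computation at the end of Section V, applied to one coin, gives $\kappa_s\ge1+1/(5\sqrt s)$.

*Theorem 3:*

(a) $\mathcal R(s,\mathcal S_2)=\kappa_s$ for every $s\ge1$.

(b) $\mathcal R(1,\mathcal S_M)=2$ for every $M\ge2$.

(c) $\kappa_s\le\mathcal R(s,\mathcal S_M)\le(1+20/\sqrt s)^2$ for every $M\ge2$ and $s\ge12$.

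For the lower bounds, let $\Sigma$ consist of the two constant vectors. The channels $\Pi_\sigma$ are then symmetric. Majority is the optimal strategy in the game, so $G_s(\Sigma)=Jg_s(t)$. Lemma 4 gives $\mathcal R(s,\mathcal S_M)\ge\kappa_s$ for all $s\ge1$.

For the upper bounds, by (1) it suffices to prove $EL_n\le C\,ED_{k_n}+o(1)$ for each fixed channel, with the stated constant $C$. We shall do so uniformly in the clean sequence.

### A. Frequent Contexts

Call $c$ *frequent* if $N(c)\ge n^{3/4}$. The other contexts cover at most $n^{19/20}$ positions, where we output the noisy symbol. Put

$$p_c(z)=\frac{N(c,z)}{N(c)},\qquad m_0=\min\{p_c(z):c\text{ frequent},\ z\in\mathcal A\}\le\frac1M.$$

For $M=2$, this is the channel estimate of [1, Section 8-C], restricted to frequent contexts. For a parameter $\beta$, write $\delta=(M-1)\beta$ and $\rho=1-M\beta$. With $\Pi$ the corresponding channel, define

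$$\phi^\beta(c,z)[a]=\frac{(p_c(a)-\beta)\,\Pi(a,z)}{\rho\,p_c(z)}.\tag{12}$$

If $0<\beta\le m_0$ and $\beta<1/M$, this is a probability vector for each frequent $c$. It is the posterior of the input when the output has law $p_c$ and equals $z$.

*Lemma 5:* Let the channel be symmetric with $0<\beta<1/M$, and put $\beta'=\min\{\beta,m_0\}$. With probability tending to one, $\beta'=\beta-o(1)$ and $\psi(c,z)=\phi^{\beta'}(c,z)+o(1)$ for all frequent $c$ and all $z$. The convergence is uniform in $c$, $z$ and the clean sequence.

**Proof:** By (5) and Markov's inequality, with probability tending to one all entries of $\Xi$ are at most $n^{2/3}$ in absolute value. Since $(p_c\Pi^{-1})(a)=(p_c(a)-\beta)/\rho$, (4) then gives, for frequent $c$,

$$\frac{N(c,z,a)}{N(c)}=\frac{(p_c(a)-\beta)\Pi(a,z)}\rho+O(n^{-1/12}).$$

The left side is nonnegative, so taking $z=a$ shows $m_0\ge\beta-o(1)$. We may therefore divide by $p_c(z)\ge\beta/2$. Replacing $\beta$ by $\beta'$ in (12) costs a further $o(1)$. □

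### B. Querying the Most Suspicious Cell

In a cell with $p_c(z)=m$, the posterior (12) assigns to an error the probability

$$t_\beta(m)=1-\phi^\beta(c,z)[z]=\frac{\beta(1-\delta-m)}{\rho m}.$$

For $0<\beta\le m_0$ with $\beta<1/M$, we have $m_0\le m\le1-\delta$ and $m_0<1-\delta$. Therefore the ratio

$$\frac{t_\beta(m)}{t_\beta(m_0)}=\frac{m_0}m\cdot\frac{1-\delta-m}{1-\delta-m_0}\tag{13}$$

lies in $[0,1]$ and is nonincreasing in $\beta$. If this ratio were known, an error indicator sampled in a cell attaining $m_0$ could be thinned into one for any other cell. We shall use its value at the parameter where the Bayes decision changes.

If $m_0=0$, output $Z^n$. Otherwise, query $s$ independent uniform positions in a cell attaining $m_0$. For each query, record a 1 if the clean and noisy symbols differ, and a 0 if they agree.

Consider a cell $(c,z)$ with $c$ frequent. Let $m=p_c(z)$, and let $y$ maximize $p_c$ among the letters other than $z$. By (12), the Bayes decision is $z$ or $y$. If $p_c(y)\le m$, then $z$ is always optimal and we output $z$. Otherwise, $\phi^\beta[y]-\phi^\beta[z]$ has the sign of

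$$\beta(p_c(y)-\beta)-(1-(M-1)\beta)(m-\beta).$$

This concave quadratic is negative at $0$ and positive at $m$, so it changes sign at a single point $\beta^*\in(0,m)$. If $\beta^*\ge m_0$, then $z$ is optimal for every $\beta\le m_0$, and we again output $z$.

In the remaining case, let $\theta$ be the ratio (13) at $\beta^*$. Retain each recorded 1 independently with probability $\theta$, and otherwise change it to 0. Output $y$ throughout the cell if the majority of the resulting bits is 1, and $z$ if it is 0, breaking ties by a fair coin.

**Proof of the upper bounds in Theorem 3(a), (b):** If $\beta=0$, all recorded bits are 0 and the loss is zero. Let $\beta>0$. By Lemma 5 and the continuity of $h_s$, at a cost of $o(1)$ we may replace $\beta$ by $\beta'$ and $\psi$ by $\phi^{\beta'}$. So assume $\beta\le m_0$ and $\psi=\phi^\beta$, and compare losses cell by cell. Only the cells decided by a vote need attention.

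Put $t=t_\beta(m)$. The thinned bits are independent with mean $t'=\theta\,t_\beta(m_0)$. The monotonicity of (13) gives

$$t'\le t\ \text{ if }\beta\le\beta^*,\qquad t'\ge t\ \text{ if }\beta\ge\beta^*.\tag{14}$$

For $M=2$, the two cases are $t\le1/2$ and $t\ge1/2$. Since $h_s$ is increasing, the expected loss in the cell is

$$t+(1-2t)h_s(t')\le g_s(t)\le\kappa_s\min\{t,1-t\}.$$

This proves (a).

For general $M$ and $s=1$, we output $y$ with probability $t'$. If $\beta\le\beta^*$, the optimal loss is $t$, and ours is at most $t+t'\le2t$. If $\beta>\beta^*$, the optimal loss is $1-\phi^\beta[y]$. Ours exceeds it by at most $1-t'\le1-t=\phi^\beta[z]\le1-\phi^\beta[y]$. This proves (b). □

### C. Large Alphabets

**Proof of the upper bound in Theorem 3(c):** Work with the nonempty cells of frequent contexts, and define $y$ as above. Convert an answer from the cell $(c,z)$ into a binary label: 1 if it is $y$, 0 if it is $z$, and a fair bit otherwise. Put $w=(1-\psi[y]-\psi[z])/2\ge0$. The label has mean $u=\psi[y]+w$. The outputs $z$ and $y$ have losses $w+u$ and $w+1-u$. Each is $w$ plus the loss of predicting the corresponding label.

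For $\beta>0$, Lemma 5 gives

$$u=\frac{\beta\,(\rho+p_c(y)-p_c(z))}{2\rho\,p_c(z)}+o(1),\qquad w+\min\{u,1-u\}=1-\max_a\psi[a]+o(1).$$

Both statements are trivially true for $\beta=0$. Thus $u$ and $1-u$ are within $o(1)$ of the span of the three functions $1$, $1/p_c(z)$ and $p_c(y)/p_c(z)$. Apply Lemma 3 to the binary labels with $d=3$. With $12r$ queries this gives $EL_n\le(1+4/\sqrt r)^2ED_{k_n}+o(1)$. Take $r=\lfloor s/12\rfloor\ge s/24$. □

## VII. DENOISING WITHOUT QUERIES

We return to the setting of [3], with a BSC of unknown crossover probability $\delta$ and no queries. Call a pair consisting of a stationary ergodic binary source and a BSC$(\delta)$, $0<\delta<1/2$, *improvable* if $\mathbb D<\delta$. This excludes exactly the pairs for which leaving the data unchanged is already optimal. As in [3], let $\Gamma$ be the largest crossover probability in $[0,1/2]$ for which some input process yields the law of $\mathbf Z$. Put

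$$\kappa_*=\frac{5+4\sqrt2}7\approx1.522.$$

Our scheme is a randomized version of the DUDE. If $m_0\in\{0,1/2\}$, it outputs $Z^n$. Otherwise, in a frequent context whose rarer symbol has frequency $m\le1/2$, it flips that symbol with probability $f(u)$, where

$$u=\frac{m-m_0}{m_0(1-2m_0)},\qquad f(u)=\begin{cases}\dfrac{1-u}{1-u+2u^2}&u<1,\\[2mm]0&u\ge1.\end{cases}\tag{15}$$

All other symbols are left unchanged.

*Theorem 4:*

(a) The scheme (15) satisfies (2) with $C=\kappa_*$ for every improvable pair.

(b) No sequence of denoisers without queries satisfies (2) for all improvable pairs with a constant $C<\kappa_*$.

(c) For every improvable pair, the DUDE of order $k_n$ satisfies (2) with $C=3$ when it is tuned to $m_0$, or to any estimate converging in probability to $\Gamma$.

**Proof:** (a) Work on the event of Lemma 5. At a cost of $o(1)$, replace $\delta$ by $\min\{\delta,m_0\}$, so that $\delta\le m_0$. In a frequent context, up to $o(1)$, leaving the data unchanged has loss $\delta$, and flipping the rarer symbol has loss

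$$\pi=\frac{m-\delta}{1-2\delta}.$$

The best rule has loss $\min\{\delta,\pi\}$. If $m_0>2\delta(1-\delta)$, then $\pi\ge\delta$ in every frequent context, so $D_{k_n}=\delta+o(1)$. By (1) and improvability, this has probability tending to zero. We may therefore assume

$$\delta\le m_0\le2\delta(1-\delta).\tag{16}$$

Our loss in the context is $(1-f)\delta+f\pi$. From (16),

$$\frac\pi\delta-1=\frac{m-2\delta(1-\delta)}{\delta(1-2\delta)}\le u\,\frac{m_0(1-2m_0)}{\delta(1-2\delta)}\le2u.$$

Since $\pi$ is nonincreasing in $\delta$, we also have $\pi\ge(m-m_0)/(1-2m_0)=um_0\ge u\delta$. These bounds show that the scheme is optimal when $u=0$ or $u\ge1$. For $0<u<1$, they bound its ratio to $\min\{\delta,\pi\}$ by

$$1+\max\Big\{2uf,\ (1-f)\frac{1-u}u\Big\}.\tag{17}$$

The choice $f=f(u)$ makes the two terms equal, and so minimizes (17). The reciprocal of their common value is

$$\frac1{2u}+\frac1{1-u}-1\ge\Big(1+\frac1{\sqrt2}\Big)^2-1=\frac1{\kappa_*-1}.$$

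The inequality is Cauchy–Schwarz, with equality at $u=\sqrt2-1$. Summing over contexts and using (1) proves (a).

(b) Let $u=\sqrt2-1$. Fix an integer $T\ge2$ and a small $\tau>0$, and let $U$ be uniform modulo $T$. Call position $i$ *marked* if $i\equiv U$. Given $U$, let the $Z_i$ be independent, with mean $\tau$ at marked positions and $(1+u)\tau$ elsewhere. The process $\mathbf Z$ determines $U$ almost surely.

For each $\sigma\in(1/2,1]$, this process is the output of a BSC with $\delta=\sigma\tau$. The source has conditionally independent symbols with means $(E[Z_i\mid U]-\delta)/(1-2\delta)$, and it is stationary and ergodic. For small $\tau$ the pair is improvable, because the source mean at marked positions is below $\delta$. Also,

$$\mathbb D\le\tau\big(\min\{\sigma,1+u-\sigma\}+1/T+O(\tau)\big).$$

Fix a denoiser and a uniformly random position. Let $f_n$ be the probability that the output there is 0, given that the position is unmarked and its noisy symbol is 1. This number does not depend on $\sigma$. Given $(U,\mathbf Z)$, the symbol $X_i$ is independent of the reconstruction, and its law depends only on $Z_i$ and on whether $i$ is marked. Counting only errors at unmarked positions with $Z_i=1$ gives

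$$EL_n\ge(1-1/T)\,\tau\big((1-f_n)\sigma+f_n(1+u-\sigma)-O(\tau)\big).$$

Suppose (2) holds with constant $C$. Apply these bounds with $\sigma=1$ and with a second value $\sigma_1>1/2$. Let $n\to\infty$, $\tau\to0$, $T\to\infty$ and $\sigma_1\downarrow1/2$ in turn, passing to subsequences along which the flip probability converges. We obtain an $f\in[0,1]$ for which (17) is at most $C$. Hence $C\ge\kappa_*$.

(c) For each $0<\gamma<\Gamma$, the process $\mathbf Z$ is also the output of a BSC$(\gamma)$. Lemma 5 then gives $m_0\ge\gamma-o(1)$ in probability. Together with (16), this shows $\delta\le\Gamma\le2\delta(1-\delta)$. So each estimate $\hat\delta$ in the statement satisfies, in probability,

$$\rho^2-o(1)\le1-2\hat\delta\le\rho+o(1),\qquad\rho=1-2\delta.$$

The DUDE flips the rarer symbol when $1-2m>(1-2\hat\delta)^2$, and otherwise leaves the context unchanged [1]. Note that $1-2\pi=(1-2m)/\rho$. If it flips, then $\pi\le(1-\rho^3)/2+o(1)\le3\delta+o(1)$. If it does not, then $\pi\ge\delta-o(1)$. In both cases its loss in a frequent context is at most $3\min\{\delta,\pi\}+o(1)$, and (1) applies. □

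## VIII. BEYOND MEMORYLESS CHANNELS

Theorems 1 and 3 might suggest that a bounded number of queries per unknown parameter is always enough. This is false for noise with memory. For $T\ge1$, consider the stationary binary Markov chain that at each step is redrawn from Bernoulli$(1/4)$ with probability $1/T$, and is otherwise unchanged. Let $\mathcal M$ be the family of channels that add such a chain, independent of the source, modulo 2. The error rate is known to be $1/4$, and only $T$ is unknown.

*Theorem 5:* $\mathcal R(s,\mathcal M)=\infty$ for every $s$.

**Proof:** Let $J=2^{s+1}$ and let $T$ be a large integer. Take independent chains $\mathbf N^1,\dots,\mathbf N^J$, where $\mathbf N^j$ has parameter $T^{2j}$, and put $\mathbf Z=\mathbf N^1\oplus\dots\oplus\mathbf N^J$. Under hypothesis $j$, the noise is $\mathbf N^j$ and the source is $\mathbf X^j=\mathbf Z\oplus\mathbf N^j$. Each source is stationary, ergodic and independent of its noise.

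Given $Z^n$ and its internal randomness, a denoiser has at most $2^s$ possible outputs. Any two of the sources differ in a fraction of positions tending to $3/8$. So, for large $n$, an output has loss below $1/6$ for at most one hypothesis. At least half of the hypotheses therefore incur loss at least $1/6$, and one of them has $\limsup_nEL_n\ge1/12$.

On the other hand, $\mathbb D\to0$ under every hypothesis as $T\to\infty$. Consider a window of length $T^{2j-1}$ containing the origin. With probability tending to one, $\mathbf N^j,\dots,\mathbf N^J$ are constant on it. The modulo 2 sum of the faster chains has mean $(1-2^{1-j})/2<1/2$. Its covariance at lag $l\ge1$ is at most $J(1-T^{2-2j})^l$, so its average over the window has variance $O(J/T)$. Hence the majority of $\mathbf Z$ on the window equals $N_0^j\oplus\dots\oplus N_0^J$ with probability tending to one. These $J$ sums determine every $N_0^j$, and so every $X_0^j$. □

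## IX. CONCLUSIONS

For an unknown invertible memoryless channel and Hamming loss, $\Theta(M^2/\epsilon^2)$ clean symbols at well-chosen positions are necessary and sufficient to come within a factor $1+\epsilon$ of the Bayes loss of every stationary source. For symmetric channels the dependence on the alphabet disappears. For the BSC the optimal factor is exactly $\kappa_s$ with $s\ge1$ queries, and exactly $(5+4\sqrt2)/7$ on improvable pairs without queries. All these guarantees concern expected loss. We have not determined the least number of queries giving a finite factor for a general invertible channel, which lies between $M(M-1)$ and $M^2$, nor the best constant multiplying $M/\sqrt s$ in Theorem 1.

## REFERENCES

[1] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. J. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[2] G. Gemelos, S. Sigurjónsson and T. Weissman, "Universal minimax discrete denoising under channel uncertainty," arXiv:cs/0504060, 2005.

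[3] G. Gemelos, S. Sigurjónsson and T. Weissman, "Algorithms for discrete denoising under channel uncertainty," arXiv:cs/0508060, 2005.

[4] M. Frey, J. H. Manton and J. Zhu, "Universal denoising without channel knowledge," arXiv:2607.28948, 2026.

[5] J. Nötzel and A. Winter, "Information theoretic principles of universal discrete denoising," arXiv:1705.08394, 2017.

[6] J. Tachella, M. Davies and L. Jacques, "UNSURE: Self-supervised learning with unknown noise level and Stein's unbiased risk estimate," in *Proc. ICLR*, 2025.

[7] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[8] L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996, ch. 5.

[9] V. Castelli and T. M. Cover, "On the exponential value of labeled samples," *Pattern Recognition Letters*, vol. 16, 1995.

[10] D. Hendrycks, M. Mazeika, D. Wilson and K. Gimpel, "Using trusted data to train deep networks on labels corrupted by severe noise," in *Proc. NeurIPS*, 2018.

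[11] S. Hanneke and L. Yang, "Minimax analysis of active learning," arXiv:1410.0996, 2014.

[12] J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[13] X. Chen and E. Price, "Active regression via linear-sample sparsification," in *Proc. COLT*, 2019.

[14] M. Dolbeault and M. A. Chkifa, "Randomized least-squares with minimal oversampling and interpolation in general spaces," arXiv:2306.07435, 2023.
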